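# BOUNDED VARIATION DECONVOLUTION IS UNIVERSAL FOR MINIMAX RESTORATION UNDER ℓ¹ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convolution is diagonal in the Fourier basis, which suggests that it is easier to invert optimally than a general operator. We show that this is false for arbitrary filters. Take any linear inverse problem with Gaussian noise, quadratic loss, a constraint $\|Mx\|_1\le1$ and polynomially bounded data. We construct a circular filter of polynomial size whose deconvolution over a one-dimensional total variation ball simulates this problem. Up to logarithmic factors and a polynomially small additive error, the minimax deconvolution risk is an explicit transform of the original risk. With the same losses, a polynomial time estimator within a factor $g$ of the minimax risk for all filters yields one within $g^2$ for all such problems. Under the planted clique conjecture, it follows that no polynomial time estimator is within a factor $N^c$ of the minimax risk for all filters of size $N$, for some $c>0$.

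## 1. INTRODUCTION

A signal $f\in\mathbb R^N$ is observed through a known circular convolution $Uf=f\circledast u$, in Gaussian white noise $W$ of variance $\sigma^2$:
$$Y=Uf+W.$$
It is known to belong to
$$\Theta_V=\Big\{f:\ \|f\|_V=\sum_{v \bmod N}|f[v]-f[v-1]|\le C\Big\}.$$
The maximum risk of an estimator $\mathcal D$ and the minimax risk are
$$r(\mathcal D,\Theta_V)=\sup_{f\in\Theta_V}\mathsf E\|\mathcal DY-f\|^2,\qquad r_*(\Theta_V)=\inf_{\mathcal D}r(\mathcal D,\Theta_V).$$
Given the filter, one would like to evaluate $r_*(\Theta_V)$ and to approach it with a fast algorithm.

Wavelet thresholding does this for denoising [DJ94] and for homogeneous operators [Don95]. Kalifa and Mallat [KM99, KM03] showed that thresholding succeeds in any basis that suits both the signals and the deconvolved noise, and they built such a basis for filters vanishing at the highest frequency. Other families of kernels are treated in [JKPR04, AM19]. For general operators, efficient and nearly minimax estimators are known over intersections of ellipsoids [JN18], and computable risk bounds are known for sparse signals [JN26]. Symmetric norm balls are handled in [Ney26] for direct observations and well conditioned random designs. These results leave open whether the program of Kalifa and Mallat can be carried out for every filter.

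We prove that doing so would solve all polynomially bounded linear inverse problems with an $\ell^1$ constraint, including those with no translation invariance. Section 2 states the two main theorems, which use no complexity assumption. Section 3 builds the filter, and section 4 transfers risks and estimators. Section 5 deduces, under standard complexity assumptions, that the minimax deconvolution risk can be neither evaluated nor approached in polynomial time. The computational gap of [ZWJ14] for sparse regression differs in that it uses a non-convex constraint and an unstructured matrix.

## 2. MINIMAX ESTIMATION UNDER AN ℓ¹ CONSTRAINT

### 2.1. General Inverse Problems

An *$\ell^1$ problem of size $n$* consists of three real matrices $M,A,B$. They have $p\le n$ columns, at most $n$ rows, and entries in $[-n,n]$, and they satisfy $\|x\|_1\le n\|Mx\|_1$ for all $x$. We must estimate $Bx$ from
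$$y=Ax+\tau\xi,\qquad x\in\Theta_M=\{x:\|Mx\|_1\le1\},$$
where $\xi$ is a standard Gaussian vector. Examples are regression over an $\ell^1$ ball with any design, and tomography or inpainting with a bound on the mean and on the anisotropic total variation, in any dimension. We may assume that $n$ exceeds any given absolute constant.

Let $\rho(\tau)$ be the minimax risk for the squared Euclidean loss. Over $\nu\Theta_M$ the minimax risk is $\nu^2\rho(\tau/\nu)$, which increases with $\nu$ and with $\tau$. Hence
$$\rho(\tau)\le\rho(J\tau)\le J^2\rho(\tau)\quad\text{for }J\ge1.\tag{1}$$
Also $\|Ax\|,\|Bx\|\le n^3\|Mx\|_1$, so $\rho\le n^6$.

In a translation invariant problem, the signal can divide its budget among $J$ locations. Each of them then contributes $J^{-2}\rho(J)$ at unit noise level. This leads to
$$\bar\rho=\sup_{J\ge1}\frac{\rho(J)}{J},$$
which equals $\rho(1)$ if $\rho(\tau)/\tau$ is non-increasing for $\tau\geq1$.

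We write $\lesssim$ for an inequality up to an absolute constant. Estimators may be randomized. As is customary [BR13], running times ignore the rounding of real numbers; see [MW15] for discretization.

### 2.2. Reduction to a Deconvolution

A *three-level filter* is a real even filter whose Fourier transform takes at most three values.

**Theorem 1** *Given an $\ell^1$ problem of size $n$ and $0<\varepsilon\le1/2$, one can compute in time polynomial in $n/\varepsilon$ a three-level filter of size $N\le(n/\varepsilon)^{O(1)}$ and a bound $C$ such that, for $\sigma=1$,*
$$\bar\rho\ \lesssim\ r_*(\Theta_V)+\varepsilon\qquad\text{and}\qquad r_*(\Theta_V)\ \lesssim\ \bar\rho\,\log^{25}N+\varepsilon .\tag{2}$$
*Moreover, one call to any estimator $\mathcal D$ for this deconvolution, with polynomial additional time, estimates $Bx$ at $\tau=1$ with maximum risk $\lesssim r(\mathcal D,\Theta_V)+\varepsilon$.*

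By calling the deconvolution algorithm repeatedly, one can replace $\bar\rho$ by $\rho(1)$.

**Theorem 2** *Let $g\ge1$ be non-decreasing. Suppose that a polynomial time algorithm with input $(u,\sigma,C,Y)$ has maximum risk at most $g(N)\,r_*(\Theta_V)$ for every three-level filter. Then there is an algorithm which, given any $\ell^1$ problem of size $n$ and $0<\varepsilon\le1/2$, runs in time polynomial in $n/\varepsilon$ and has at $\tau=1$ a maximum risk*
$$\lesssim\ g\big((n/\varepsilon)^{c_1}\big)^2\,\log^{52}(n/\varepsilon)\,\big(\rho(1)+\varepsilon\big),$$
*where $c_1$ is an absolute constant.*

## 3. CONSTRUCTION OF THE FILTER

Both theorems follow from a deterministic embedding. The *spectrum* of a signal is the support of its Fourier transform.

**Theorem 3** *Given an $\ell^1$ problem of size $n$ and $0<\delta\le1/2$, one can compute in time polynomial in $n/\delta$:*

- *a size $N\ge n/\delta$, a bound $1\le C\le N$, and a symmetric set $\Lambda$ of non-zero frequencies;*
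- *a three-level filter with $\hat u=N$ outside $\Lambda$;*
- *linear isometries $F_s,R_s$, for $1\le s\le N/4$, into the signals with spectrum in $\Lambda$, such that $\|F_s^TF_{s'}\|,\|R_s^TR_{s'}\|\lesssim\delta$ for $s\ne s'$.*

*Say that $f$ represents a family $(x_s)$ with accuracy $e$ if*
$$\Big\|f-\sum_sF_sBx_s\Big\|+\Big\|Uf-\sum_sR_sAx_s\Big\|\le e .$$

*(i) Every family with $\sum_s\|Mx_s\|_1\le1$ is represented with accuracy $O(\delta)$ by some $f\in\Theta_V$.*

*(ii) Every $f\in\Theta_V$ with spectrum in $\Lambda$ represents, with accuracy $O(\delta\log^{12}N)$, a family with $\sum_s\|Mx_s\|_1\lesssim\log^{12}N$.*

A filter acts on each frequency separately, so only the total variation constraint can tie different frequencies together. We use this constraint to enforce linear equations. An earlier embedding in a similar spirit is that of tensor algebras into group algebras by Varopoulos [Var67].

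### 3.1. Short Equations

A *short equation* is $z_i+z_j=0$ or $z_i+z_j+z_l=0$, with distinct indices. Reducing a linear system to short equations is a standard device, used for instance in [KZ17]. Here we must also control two norms.

**Lemma 1** *One can construct in polynomial time a system of short equations in $I$ variables, whose solution space is the range $V$ of a linear map $x\mapsto z(x)$, together with a set $O$ of variables, an isometry $F$, and numbers $1\le d\le\beta\le\alpha$ and $Q\ge I$, all polynomial in $n/\delta$, with the following properties. With $\nu=\|Mx\|_1$,*
$$\alpha\nu\le\|z(x)\|_1\le8\alpha\nu,\qquad\|\beta^{-1}z(x)-FBx\|\lesssim\delta\nu,\qquad\|d^{-1}z(x)|_O-Ax\|\le\delta\nu.\tag{3}$$
*Each variable $i$ has a partner $i'$ such that $z_i+z_{i'}=0$ is one of the equations. A vector that violates each equation by at most $e$ is within $Qe$ of $V$ in sup norm.*

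*Proof.* Let $d=\lceil n^2/\delta\rceil$, and round $dM,dA,dB$ to integer matrices $M',A',B'$. Applied to $x$, each rounding error has $\ell^1$ norm at most $\delta d\nu/2$.

We list linear forms in $x$, beginning with $x_1,\dots,x_p$. Each later form is a copy of an earlier one or a signed sum of two earlier ones. There are three blocks.

1. The first block contains the $x_i$, a copy of $x_1$, and the form $0$, obtained as a difference. It then builds each entry of $M'x$, $A'x$ and $B'x$ from a copy of $0$, adding one term $\pm x_i$ at a time. Its $\ell^1$ norm is at most $P\nu$ for an integer $P$ polynomial in $n/\delta$.
2. With $\lambda=\lceil P^3/\delta^2\rceil$, the second block consists of $P\lambda^2$ copies of $M'x$.
3. The third block consists of the vectors $jB'x$ for $1\le j\le\lambda$, obtained by repeatedly adding $B'x$.

Let $z(x)$ contain every form and its negative, which are partners. Each step of the list is then a short equation, and the solutions of all these equations are exactly the $z(x)$. Let $O$ index the entries of $A'x$. The last bound of (3) follows from the rounding estimate, and the first holds with $\alpha=P\lambda^2d$.

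The third block and its negative equal $\beta F(B'x/d)$ for an isometry $F$, where $\beta=d(2\sum_{j\le\lambda}j^2)^{1/2}\gtrsim\lambda^{3/2}$. The other blocks have Euclidean norm $\lesssim P^{3/2}\lambda\nu\lesssim\delta\beta\nu$. This gives the second bound.

Given an approximate solution, read $x$ from its first $p$ coordinates. The error on a form is at most $3e$ plus the errors on its parents. Errors therefore grow linearly along the first block, and by a further factor $O(\lambda)$ in the others. ∎

### 3.2. Stars of Lines

Let $H\geq Q\alpha^2/\delta^2$ be an integer, polynomial in $n/\delta$ and larger than a suitable absolute constant. Choose a prime $q\in[H^{51},2H^{51}]$ and set
$$D=H^9,\qquad L=ID\le H^{10},\qquad \zeta=L/q\le H^{-41},\qquad\kappa=(Dq)^{-1/2}.$$
Then $\zeta/\kappa\le H^{-11}$.

In $G=\mathbb F_q^6$ choose $L$ distinct *directions* of the form $(1,a,\dots,a^5)$. Any six of them are linearly independent. Divide them into classes $\Delta_1,\dots,\Delta_I$ of size $D$, one for each variable. A *line* always means a set $\ell_{t,\theta}=t+\mathbb F_q\theta$, where $\theta$ is one of these directions. A *relation* of an equation is a set formed by choosing one direction in $\Delta_i$ for each variable $i$ of that equation.

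For $\mu:G\to\mathbb R$, let $\hat\mu(\omega)=\sum_t\mu[t]e^{-2\pi i\,\omega\cdot t/q}$, so that $\|\mu\|^2$ is the mean of $|\hat\mu|^2$. Let $Z(\omega)$ be the set of directions with $\omega\cdot\theta=0$, and define
$$\Omega=\{\omega\in G:\ Z(\omega)\text{ is neither empty nor a relation}\}.$$
Variable $i$ is carried by a star of lines:
$$\phi_i=\frac1{Dq}\sum_{\theta\in\Delta_i}1_{\ell_{0,\theta}},\qquad\Phi_tz=\sum_iz_i\,\phi_i[\,\cdot-t].$$
We have $\|\Phi_tz\|_1\le\|z\|_1$ and $\hat\phi_i(\omega)=|Z(\omega)\cap\Delta_i|/D$. Hence $\Phi_tz$ has its spectrum in $\Omega$ whenever $z\in V$.

The central step is the converse. Its proof has the flavor of an agreement test [RS97], for a signed function.

**Lemma 2** *If $\|\mu\|_1\le1$ and $\mu$ has its spectrum in $\Omega$, there are $z_t\in V$ such that*
$$\sum_t\|z_t\|_1\le3\qquad\text{and}\qquad\Big\|\mu-\sum_t\Phi_tz_t\Big\|\lesssim\kappa\sqrt{Q/H}.$$

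*Proof.* Write $\mu(E)$ and $|\mu|(E)$ for the sums of $\mu$ and $|\mu|$ over a set $E$.

*Step 1: consequences of the spectrum.* We have $|\hat\mu|\le1$, and $\Omega$ has density at most $\zeta$. So $\|\mu\|_\infty\le\zeta$.

Let $T$ be a relation. Every point of $T^\perp\cap\Omega$ is orthogonal to a further direction, so these points form a fraction at most $\zeta$ of $T^\perp$. Averaging $\hat\mu(\omega)e^{2\pi i\omega\cdot t/q}$ over $T^\perp$ gives
$$|\mu(t+\operatorname{span}T)|\le\zeta\quad\text{for all }t.\tag{4}$$

The Fourier transform of $q^{-1}\sum_\ell\mu(\ell)1_\ell$ is $|Z|\hat\mu$. The mean of $|Z|(|Z|-1)$ is at most $\zeta^2$, and $|Z|\geq1$ on $\Omega$. Therefore
$$\Big\|\mu-q^{-1}\sum_\ell\mu(\ell)1_\ell\Big\|\le\zeta.\tag{5}$$

Two lines share at most one point, so the values $|\mu|(\ell)$ over $k$ distinct lines sum to at most $1+k^2\zeta$. In particular,
$$\sum_{\ell\in\mathcal L}|\mu(\ell)|\le2\quad\text{if }|\mathcal L|\le3H^{20}.\tag{6}$$

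For a line $\ell$ with direction in $\Delta_i$ and for $\theta'\in\Delta_{i'}$, define the punctured plane $\pi(\ell,\theta')=(\ell+\mathbb F_q\theta')\setminus\ell$. For fixed $\ell$ these $D$ sets are disjoint. By (4),
$$|\mu|(\pi(\ell,\theta'))\ge|\mu(\ell)|-\zeta,\qquad\text{hence}\qquad|\mu(\ell)|\le2/D.\tag{7}$$

*Step 2: the equations nearly hold at each point.* Fix $t$ and an equation with $k\in\{2,3\}$ terms. For each of its $D^k$ relations $T$, let $E_T$ be the set of points $t+\sum_{\theta\in T}c_\theta\theta$ with at least two non-zero coefficients. By (4) and $|\mu[t]|\le\zeta$,
$$\Big|\sum_{\theta\in T}\mu(\ell_{t,\theta})\Big|\le|\mu|(E_T)+3\zeta .$$
Since six directions are independent, a point lies in at most $D^{k-2}$ of the sets $E_T$. The mean over $T$ of the left side is thus at most $2/D^2$.

Set $w_i=\sum_{\theta\in\Delta_i}\mu(\ell_{t,\theta})$. It follows that $w$ violates each equation by at most $2/D$. For the partner equation, averaging over $\Delta_{i'}$ only gives
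$$\sum_{\theta\in\Delta_i}|\mu(\ell_{t,\theta})+w_{i'}/D|\le2/D.$$
By Lemma 1 there is $z_t\in V$ with $\|z_t-w\|_\infty\le2Q/D$. Since $z_{t,i}=-z_{t,i'}$,
$$\sum_i\sum_{\theta\in\Delta_i}|\mu(\ell_{t,\theta})-z_{t,i}/D|\le\frac{I(2+2Q)}D\le\frac{4H^2}D.\tag{8}$$

*Step 3: small lines.* Call $\ell$ *big* if $|\mu(\ell)|\ge1/(HD)$. By (6) there are at most $2HD$ big lines. Likewise, at most $2HDL$ lines satisfy $|\mu(\ell)|\ge1/(HDL)$, and their values $|\mu(\ell)|$ sum to at most $2$. Over all lines, $\sum_\ell|\mu(\ell)|\le L$. Therefore
$$\sum_{\ell\text{ not big}}\mu(\ell)^2\le\frac3{HD}.\tag{9}$$

Let $S$ be the set of points lying on at least $D/H$ big lines. Then $|S|<4H^2$, because $4H^2$ such points would lie on at least $4HD-8H^4>2HD$ distinct big lines.

*Step 4: big lines that miss $S$.* Let $\mathcal L_i$ be the set of such lines with direction in $\Delta_i$. We show that their punctured planes overlap little, so that by (7) these lines carry little mass.

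Take two disjoint lines $\ell=\ell_{t,\theta}$ and $\tilde\ell=\ell_{\tilde t,\tilde\theta}$ in $\mathcal L_i$. If $\pi(\ell,\theta')$ meets $\pi(\tilde\ell,\theta'')$, then
$$\tilde t-t\equiv a\theta'-b\theta''\pmod{\operatorname{span}(\theta,\tilde\theta)},\qquad a,b\ne0.$$
The left side is non-zero modulo this span, because the lines are disjoint. So $\theta'$ has a non-zero coefficient on the right, even if $\theta'=\theta''$. Two such expressions involve at most six directions, hence coincide. For given $\ell$ and $\tilde\ell$, at most two values of $\theta'$ are therefore possible.

Call a pair $(\ell,\theta')$ *good* if at most $8H$ lines of $\mathcal L_i$ disjoint from $\ell$ have a punctured plane meeting $\pi(\ell,\theta')$. Since $|\mathcal L_i|\le2HD$, each $\ell\in\mathcal L_i$ belongs to at least $D/2$ good pairs.

Let $v=t+a\theta'$, with $t\in\ell$, be a point in the punctured plane of a good pair. We count the pairs $(\tilde\ell,\theta'')$ whose punctured plane contains $v$. Each line $\tilde\ell$ occurs at most once, and at most $8H$ of them are disjoint from $\ell$. If $\tilde\ell\ne\ell$ meets $\ell$ at $t_0$, then
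$$v-t_0\in\operatorname{span}(\theta,\theta')\cap\operatorname{span}(\tilde\theta,\theta''),\qquad\theta\ne\tilde\theta,$$
and independence forces $t_0=t$. Fewer than $D/H$ big lines pass through $t$, since $t\notin S$. The count is thus at most $8H+D/H\le2D/H$.

Summing (7) over the good pairs gives
$$\frac D2\sum_{\ell\in\mathcal L_i}\big(|\mu(\ell)|-\zeta\big)\le\frac{2D}H.$$
Big lines satisfy $|\mu(\ell)|\ge2\zeta$, so $\sum_{\mathcal L_i}|\mu(\ell)|\le8/H$. With the second bound of (7),
$$\sum_i\sum_{\ell\in\mathcal L_i}\mu(\ell)^2\le\frac{16Q}{HD}.\tag{10}$$

*Step 5: assembling the stars.* Keep $z_t$ for $t\in S$, and set $z_t=0$ otherwise. Then $\sum_t\Phi_tz_t=q^{-1}\sum_\ell c(\ell)1_\ell$, where $c(\ell)=\sum_{t\in S\cap\ell}z_{t,i}/D$ for a line of class $i$. Two points lie on at most one line, so (7) gives
$$\sum_\ell(|S\cap\ell|-1)_+\,|\mu(\ell)|\le|S|^2/D\le16H^4/D.$$
Combining this with (8), and using (6) for the at most $|S|L$ lines that meet $S$, we get
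$$\sum_{\ell\cap S\ne\emptyset}|\mu(\ell)-c(\ell)|\le\frac{32H^4}D,\qquad\sum_t\|z_t\|_1\le2+\frac{32H^4}D\le3.$$

Let $e(\ell)=\mu(\ell)-c(\ell)$. By this bound, (9), (10) and $D=H^9$, we have $\|e\|^2\lesssim Q/(HD)$. Also $\|e\|_1\le L+3$. Distinct lines share at most one point, so
$$\Big\|q^{-1}\sum_\ell e(\ell)1_\ell\Big\|^2\le\frac{\|e\|^2}q+\frac{\|e\|_1^2}{q^2}\lesssim\frac{\kappa^2Q}H.$$
Together with (5), this proves the lemma. ∎

To give different gains to different variables, we separate the spectra of the stars. Let $\Omega_i\subset\Omega$ be the set of $\omega$ for which $Z(\omega)$ is a single direction of $\Delta_i$. These sets are symmetric and disjoint, with density between $(1-\zeta)D/q$ and $D/q$. Let $\psi_i$ be the real unit vector whose Fourier transform is a positive multiple of $1_{\Omega_i}$.

The difference $\hat\phi_i-1_{\Omega_i}/D$ is bounded by $1$ and is supported where $|Z|\ge2$, a set of density at most $\zeta^2$. For $t\ne0$, the stars $\phi_i$ and $\phi_i[\cdot-t]$ share at most one line, so their inner product is at most $(q+D^2)/(Dq)^2\le2\kappa^2/D$. It follows that
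$$\|\phi_i-\kappa\psi_i\|\le2\zeta,\qquad|\langle\psi_i,\psi_i[\cdot-t]\rangle|\lesssim1/D\quad(t\ne0).\tag{11}$$

### 3.3. Return to Bounded Variation Signals

Let $N=8q^6$. Writing the coordinates of $\omega\in G$ as digits in $\{0,\dots,q-1\}$, put
$$k(\omega)=2q^6+\sum_{j=1}^6\omega_jq^{j-1}\in[N/4,3N/8).$$
Let $\Psi:\mathbb C^G\to\mathbb C^N$ be the isometry that maps the normalized character $\omega$ to the normalized character $k(\omega)$.

**Lemma 3** *The $\ell^1$ operator norms of $\Psi$ and $\Psi^*$ are $\lesssim\log^6N$. Every $f$ with spectrum in $[N/4,3N/4]$ satisfies $\|f\|_1\lesssim\|f\|_V\le2\|f\|_1$.*

*Proof.* Let $d_j(v)$ be the $j$-th digit of $v/N$ in base $q$, and let $|\cdot|_q$ be the distance to $q\mathbb Z$. The usual bound on the Dirichlet kernel gives
$$|\Psi[v,t]|=\frac1{q^3\sqrt N}\prod_{j=1}^6\Big|\sum_{a=0}^{q-1}e^{2\pi ia(q^{j-1}v/N-t_j/q)}\Big|\lesssim\prod_{j=1}^6\frac1{1+|d_j(v)-t_j|_q}.$$
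Each string of six digits occurs for eight values of $v$. All row and column sums are thus $\lesssim\log^6q$.

For the second claim, extend $(1-e^{-is})^{-1}$ from $[\pi/2,3\pi/2]$ to a smooth periodic function. Its Fourier coefficients are summable, and convolving $f[v]-f[v-1]$ with them returns $f$. ∎

*Proof of Theorem 3.* On real functions define $\Psi_1=\sqrt2\operatorname{Re}\Psi$ and $\Psi_2=\sqrt2\operatorname{Im}\Psi$. They are isometries with orthogonal ranges, because $k(G)$ and $-k(G)$ are disjoint. Put
$$\Lambda=\pm k(\Omega),\qquad\Lambda'=\pm k\Big(\bigcup_{i\in O}\Omega_i\Big),\qquad
\hat u=\begin{cases}\beta/d&\text{on }\Lambda',\\0&\text{on }\Lambda\setminus\Lambda',\\N&\text{outside }\Lambda.\end{cases}$$

For each of the $N/4$ indices $s=(a,t)\in\{1,2\}\times G$, let
$$E_sz=\Psi_a\sum_iz_i\,\psi_i[\cdot-t].$$
These maps are isometries, and (11) gives $\|E_s^TE_{s'}\|\lesssim1/D\le\delta$ for $s\neq s'$. Define $F_s=E_sF$, and let $R_s$ be the restriction of $E_s$ to $\mathbb R^O$. Then $UE_sz=(\beta/d)R_s(z|_O)$. By (3), the signal
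$$f_x=\beta^{-1}\sum_sE_sz(x_s)$$
represents $(x_s)$ with accuracy $O(\delta\sum_s\|Mx_s\|_1)$. A perturbation with spectrum in $\Lambda$ and norm $e/\beta$ adds at most $2e$ to the accuracy. By (11) and $\alpha\zeta/\kappa\le\delta$, the same order of accuracy therefore holds for
$$f'_x=(\kappa\beta)^{-1}\sum_{s=(a,t)}\Psi_a\Phi_tz(x_s).$$

Let $C=\lceil c\,\alpha(\kappa\beta)^{-1}\log^6N\rceil$, where $c$ is a large absolute constant. For $H$ large, $1\le C\le N$. If $\sum_s\|Mx_s\|_1\le1$, then (3) and Lemma 3 give $\|f'_x\|_V\le C$. This proves (i).

For (ii), write $\Psi^*f=\mu_1+i\mu_2$, so that $f=\sqrt2(\Psi_1\mu_1-\Psi_2\mu_2)$. Since $\Omega=-\Omega$, both $\mu_a$ have their spectrum in $\Omega$. Lemma 3 gives
$$\|\mu_a\|_1\lesssim\alpha(\kappa\beta)^{-1}\log^{12}N.$$
Apply Lemma 2 to each of them. By (3), we obtain a family with $\sum_s\|Mx_s\|_1\lesssim\log^{12}N$ and
$$\|f-f'_x\|\lesssim\beta^{-1}\alpha\sqrt{Q/H}\,\log^{12}N\le\beta^{-1}\delta\log^{12}N.$$
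This proves (ii). ∎

## 4. TRANSFER OF RISKS AND ESTIMATORS

We use three standard tools.

*Splitting.* An observation $y$ with identity covariance yields $m$ independent observations with the same mean and with variance $m$. They are $y+\sqrt m(\xi_j-\bar\xi)$, where the $\xi_j$ are fresh standard Gaussian vectors and $\bar\xi$ is their average.

*Median selection* [NY83]. Suppose that $m$ independent estimates each lie within $e$ of a target with probability at least $0.8$. Select the one that is the center of the smallest ball containing more than half of them. By Hoeffding's inequality, it lies within $3e$ of the target with probability at least $1-\exp(-cm)$.

*Euclidean norms.* In dimension $m$ there is an explicit family of $m^{O(1)}$ sign vectors $\varsigma$ with four-wise independent uniform coordinates [ABI86]. Comparing second and fourth moments gives
$$\|w\|/\sqrt3\le\operatorname{mean}_\varsigma|\langle\varsigma,w\rangle|\le\|w\|.\tag{12}$$

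### 4.1. Proof of Theorem 1

Apply Theorem 3 with $\delta=(\varepsilon/n)^{20}$. Then $\log N$ is of the order of $\log(n/\varepsilon)$.

*Lower bound and simulation.* Fix an integer $J\le2n^6/\varepsilon$. Suppose that we observe $y_s=Ax_s+\xi_s$ for $s\le J$, with independent noises and $x_s\in J^{-1}\Theta_M$.

The maps $(R_1,\dots,R_J)$ and $(F_1,\dots,F_J)$ have Gram matrices within $O(J\delta)$ of the identity. They are thus within $O(J\delta)$ of isometries $\bar R$ and $\bar F$. With $y=(y_s)$ and a fresh white noise $W'$, form
$$Y'=\bar Ry+(\mathrm{Id}-\bar R\bar R^T)W'.$$
This vector is Gaussian with identity covariance. Its mean is within $O(J\delta n^3)$ of $Uf$, for the signal $f$ of Theorem 3(i). So the laws of $Y'$ and $Y$ are within $O(J\delta n^3)$ in total variation distance.

Estimate $(Bx_s)_{s\le J}$ by projecting $\bar F^T\mathcal DY'$ onto the ball of radius $n^3$. The loss is at most $4n^6$, so the risk is at most
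$$2r(\mathcal D,\Theta_V)+O(J\delta n^9)\lesssim r(\mathcal D,\Theta_V)+\varepsilon.$$
For $J=1$ this is the last assertion of the theorem.

By the minimax theorem and a product of least favorable priors, the minimax risk of these $J$ problems is $J\cdot J^{-2}\rho(J)$. Rounding a real $J$ upwards lowers $\rho(J)/J$ by at most a factor $2$. For $J>n^6/\varepsilon$ we have $\rho(J)/J\le\varepsilon$. The first inequality of (2) follows.

*Upper bound.* Let $\Pi$ be the projector onto the frequencies outside $\Lambda$. Choose $f_0\in\Theta_V$ such that $\Pi f_0$ is the projection of $\Pi Y/N$ onto the polyhedron $\Pi\Theta_V$. Then $\|\Pi(f-f_0)\|\le\|\Pi W\|/N$, which contributes at most $1/N$ to the risk.

It remains to estimate $h=(\mathrm{Id}-\Pi)(f-f_0)$. Condition on $\Pi W$. Outside an event of probability $\exp(-cN)$ we have $\|\Pi W\|\le2\sqrt N$, and then $\|h\|_V\le2C+4\le6C$. By Theorem 3(ii), $h$ represents with accuracy $O(\delta\nu_0)$ a family satisfying
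$$\sum_s\|Mx_s\|_1\le\nu_0,$$
where $\nu_0$ is a fixed large multiple of $\log^{12}N$. Hence
$$R_s^T(Y-Uf_0)=Ax_s+b_s+\xi_s,$$
where each $\xi_s$ is standard Gaussian and $\|b_s\|=O(\delta n^3\nu_0)\le1/10$.

Let $\nu_j=2^{-j}\nu_0$ for $0\le j\le\lceil\log_2N\rceil$. For each $s$ and $j$, split this observation into $m$ copies, where $m$ is a large multiple of $\log N$. Apply to each copy a minimax estimator for $\nu_j\Theta_M$, and use median selection. The shift $b_s$ changes the law of a copy by at most $1/10$ in total variation distance. By (1) and Markov's inequality, we obtain balls $\mathcal B_{s,j}$ of squared radius
$$e_j^2\lesssim\nu_j^2\,\rho(1/\nu_j)\log N\le\nu_j\nu_0\,\bar\rho\,\log N.$$
With probability at least $1-N^{-10}$, every $\mathcal B_{s,j}$ with $\|Mx_s\|_1\le\nu_j$ contains $Bx_s$.

Following Lepskii [Lep90], choose $w_s$ in the last non-empty intersection $\bigcap_{i\le j}\mathcal B_{s,i}$. Let $j(s)$ be the largest index with $\|Mx_s\|_1\le\nu_{j(s)}$. On the event above,
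$$\|w_s-Bx_s\|\le2e_{j(s)}\qquad\text{and}\qquad\nu_{j(s)}\le2\|Mx_s\|_1+\nu_0/N.$$
Therefore
$$\sum_s\|w_s-Bx_s\|^2\lesssim\nu_0^2\,\bar\rho\,\log N.$$

Project $(w_s)$ onto the convex set $\{\sum_s\|w_s\|\le n^3\nu_0\}$. This set contains $(Bx_s)$, so the bound is preserved. The near orthogonality of the $F_s$ now gives
$$\Big\|h-\sum_sF_sw_s\Big\|^2\lesssim\nu_0^2\,\bar\rho\,\log N+\delta n^6\nu_0^2\lesssim\bar\rho\,\log^{25}N+\varepsilon.$$
The left side is always $\lesssim N^3$, so the exceptional events contribute $O(1/N)$. The estimator $f_0+\sum_sF_sw_s$ proves the second inequality of (2). ∎

### 4.2. Proof of Theorem 2

We apply Theorem 1 to smaller and smaller neighborhoods of the current estimate. Let $a_j=2^{-j}n^3$, and let $T$ be the first index with $a_T<\sqrt\varepsilon$. Split $y$ into $T$ groups of $m$ copies, where $m$ is a large multiple of $\log(n/\varepsilon)$. Each copy has noise level $\tau=\sqrt{Tm}\lesssim\log(n/\varepsilon)$.

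Define $M_j$ by
$$\|M_jx\|_1=\tfrac14\|Mx\|_1+\frac1{2a_j}\operatorname{mean}_\varsigma|\langle\varsigma,Bx\rangle|.$$
By (12),
$$\{x\in2\Theta_M:\|Bx\|\le a_j\}\subset\Theta_{M_j}\subset\{x\in4\Theta_M:\|Bx\|^2\le12a_j^2\}.$$
The problem $(M_j,A/\tau,B)$ has size polynomial in $n/\varepsilon$. By (1), its risk satisfies $\rho_j(J)\le\min\big(12a_j^2,\,16\tau^2J^2\rho(1)\big)$, so $\bar\rho_j\lesssim\tau a_j\sqrt{\rho(1)}$.

Let $\Gamma=g((n/\varepsilon)^{c_1})\log^{26}(n/\varepsilon)$, with $c_1$ large enough. Theorem 1 and the hypothesis give a polynomial time estimator for this problem with risk
$$\lesssim\Gamma\big(a_j\sqrt{\rho(1)}+\varepsilon\big).$$
This is at most $10^{-4}a_j^2$ when $a_j\ge a_*:=c\,\Gamma\sqrt{\rho(1)+\varepsilon}$, for a large constant $c$.

Start with $x_0=0$. At step $j<T$, subtract $Ax_j$ from the copies of group $j$ and divide by $\tau$. Apply the estimator to each copy, and let $w$ be the median selection. By convex programming, choose $x_{j+1}\in\Theta_M$ minimizing $\|B(x_{j+1}-x_j)-w\|$ subject to $\|B(x_{j+1}-x_j)\|\le a_j$.

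Suppose that $a_j\ge a_*$ and $\|B(x-x_j)\|\le a_j$. Then $x-x_j\in\Theta_{M_j}$, and $w$ lies within $a_j/4$ of $B(x-x_j)$ with probability at least $1-\exp(-cm)$. Projection onto a convex set containing the target does not increase the error. So $\|B(x-x_{j+1})\|\le a_{j+1}$, even if the projection is computed only to accuracy $a_j/4$.

At the first $j$ with $a_j<a_*$, the error is therefore at most $a_j$. All later steps together move the estimate by at most $2a_j$. The risk of $Bx_T$ is thus at most
$$9a_*^2+4n^6T\exp(-cm)\lesssim\Gamma^2\big(\rho(1)+\varepsilon\big).$$
The algorithm does not need to know $\rho(1)$. ∎

## 5. LIMITS OF FAST DECONVOLUTION

### 5.1. Evaluating the Minimax Risk

Bhattiprolu [Bha26] proved that, unless NP is contained in randomized quasi-polynomial time, the maximum of $\|x\|/\|x\|_1$ over a given subspace of $\mathbb R^n$ cannot be approximated in polynomial time within almost polynomial factors. We use only that this excludes every fixed power of $\log n$.

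**Theorem 4** *Unless NP is contained in randomized quasi-polynomial time, no polynomial time algorithm approximates $r_*(\Theta_V)$ within a fixed power of $\log N$ for all filters, even if $\hat u$ takes only two values.*

*Proof.* Let $B$ be the orthogonal projector onto the subspace. Let $M$ stack $B$ and $\mathrm{Id}-B$, and let $A$ have no rows. Then $\bar\rho$ is the square of the maximum ratio, which is at least $1/n$. Apply (2) with $\varepsilon=n^{-2}$. Since $O$ is empty, $\hat u$ takes the values $0$ and $N$. ∎

### 5.2. Approaching the Minimax Risk

In the planted clique problem, a clique is placed on $k=\lceil n^\gamma\rceil$ random vertices of a random graph $G(n,1/2)$. It is conjectured that for $\gamma<1/2$ no polynomial time algorithm finds a $k$-clique with probability tending to one. We need this for only one value of $\gamma>0$.

**Theorem 5** *If the planted clique conjecture holds for some $\gamma\in(0,1/2)$, there is $c>0$ such that no polynomial time algorithm with input $(u,\sigma,C,Y)$ has maximum risk $O(N^c)\,r_*(\Theta_V)$ for all three-level filters.*

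By Theorem 2, it suffices to build a hard $\ell^1$ problem. The construction follows the ideas of [BR13, KZ14, MW15]. Constants may now depend on $\gamma$. We first prove a version of an estimate of Rudelson and Vershynin [RV08], by Maurey's sampling argument.

**Lemma 4** *Let $b_1,\dots,b_m$ be independent random vectors in $[-1,1]^p$, with $p\le m^{O(1)}$. With probability $1-o(1)$, for all $\|x\|_1\le1$,*
$$\sum_v\langle b_v,x\rangle^2\lesssim\sum_v\mathsf E\langle b_v,x\rangle^2+\log^3m.$$

*Proof.* Fix a dyadic $\tau\in[m^{-1/2},1]$. Let $X$ be the set of averages of $t=\lceil32\tau^{-2}\log(8m)\rceil$ vectors taken among $0$ and the signed coordinate vectors.

For $x'\in X$, let $Z(x')$ count the $v$ with $|\langle b_v,x'\rangle|\ge3\tau/4$. Since $\mathsf Ee^{Z}\le e^{2\mathsf EZ}$, a union bound gives, with probability $1-o(1)$,
$$Z(x')\le2\,\mathsf EZ(x')+2t\log(2p+1)\quad\text{for all }x'\text{ and }\tau.$$

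Given $x$, draw $x'\in X$ from independent terms with mean $x$. For each $b\in[-1,1]^p$, Hoeffding's inequality bounds the probability of $|\langle b,x-x'\rangle|>\tau/4$ by $1/(4m)$. So for some $x'$, none of the observed $b_v$ has such a deviation, and the expected number of deviations for independent copies of the $b_v$ is at most $1$. Therefore
$$\#\{v:|\langle b_v,x\rangle|\ge\tau\}\lesssim\sum_v\mathsf P\big(|\langle b_v,x\rangle|\ge\tau/2\big)+\tau^{-2}\log^2m.$$
Multiply by $\tau^2$ and sum over $\tau$. The terms below the smallest threshold contribute $O(1)$. ∎

*Proof of Theorem 5.* Fix an integer $r>1/\gamma$, and take disjoint sets of vertices $V_0,\dots,V_{r+1}$ of size $m=\lfloor n/(r+2)\rfloor$. Condition on the planted clique $K$. With probability $1-o(1)$, each $K_j=K\cap V_j$ has between $h$ and $3h$ elements, where $h=k/(2r+4)$. Note that $m=o(h^r)$.

Let $a_{vw}=1$ for an edge and $-1$ otherwise. The rows of $B$ are indexed by $V_0$ and its columns by $V_1\times\dots\times V_r$. With $\eta=1/\log n$, set
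$$B[v,(w_1,\dots,w_r)]=\prod_ja_{vw_j},\qquad A=\eta B,\qquad\|Mx\|_1=\tfrac12\|x\|_1+\tfrac12h^{r/2}\operatorname{mean}_\varsigma|\langle\varsigma,x\rangle|.$$
This problem has size polynomial in $n$. On $\Theta_M$ we have $\|x\|_1\le2$ and $\|x\|^2\le12h^{-r}$.

*The minimax risk is small.* Let $T=K_1\times\dots\times K_r$. The rows of $B$ are independent. A row $v\notin K_0$ has mean zero and identity covariance. A row $v\in K_0$ has mean $1_T$ and second moment matrix
$$\bigotimes_{j=1}^r\big(1_{K_j}1_{K_j}^{\mathsf T}+\mathrm{Id}_{V_j\setminus K_j}\big),$$
so its covariance has norm at most $(3h)^{r-1}$.

The centered rows $b_v$ have entries in $[-1,1]$. On $\Theta_M$ they satisfy
$$\sum_v\mathsf E\langle b_v,x\rangle^2\le\big(m+(3h)^r\big)\|x\|^2\lesssim1.$$
By Lemma 4, with probability $1-o(1)$ the set $B\Theta_M$ lies within squared distance $O(\log^3n)$ of the line $\mathbb R1_{K_0}$. Projecting $y/\eta$ onto this line gives $\rho(1)\lesssim\log^3n$.

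Suppose that the algorithm in the statement exists. If $c$ is small enough, Theorem 2 gives a polynomial time estimator of $Bx$ with maximum risk $O(\sqrt k)$.

*The observation can be simulated.* The vector $x^*=1_T/|T|$ belongs to $\Theta_M$, and
$$\mathsf E\|Bx^*-1_{K_0}\|^2\le mh^{-r}=o(1).$$
Try every $v_0\in V_{r+1}$, and consider a trial with $v_0\in K$. Let $\varphi_a$ be the Gaussian density with mean $a$ and variance $1$. For $v\in V_0$, draw $y[v]$ from $\varphi_\eta$ if $v$ is adjacent to $v_0$. Otherwise draw it from the density proportional to $(2\varphi_0-\varphi_\eta)_+$.

For $v\in K_0$, the law of $y[v]$ is $\varphi_\eta$. For $v\notin K_0$, it is within $\exp(-c'\log^2n)$ of $\varphi_0$ in total variation distance, because $\varphi_\eta\le2\varphi_0$ on $(-\infty,\eta^{-1}\log2]$. The edges at $v_0$ are independent of $B$. So, for all $B$ outside an event of probability $o(1)$, the law of $y$ is within $o(1)$ of that of $Ax^*+\xi$.

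*The clique is recovered.* By Markov's inequality, with probability $1-o(1)$ the estimate is within squared distance $o(k)$ of $1_{K_0}$. Its entries above $1/2$ then form a set $S$ that differs from $K_0$ in $o(k)$ vertices. With probability $1-o(1)$, every vertex outside $K$ has at most $0.6|K_0|$ neighbors in $K_0$. Hence $K$ is exactly the set of vertices adjacent to at least three quarters of $S$. This contradicts the conjecture. ∎

## 6. CONCLUSION

One-dimensional bounded variation signals and three-level filters suffice to simulate every polynomially bounded $\ell^1$ inverse problem. A general method for nearly minimax deconvolution would thus be a general method for all of them. Under the assumptions of section 5, there is no such polynomial time method, and no efficiently computable formula gives the risk up to logarithmic factors. In particular, no efficient rule for choosing a thresholding basis can extend the optimality of mirror wavelets to all filters.

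The filters built here are artificial, and their size is a polynomial of very high degree. The hardness results concern algorithms that receive the filter as input. They do not exclude fast optimal restoration for physical families of blurs, or after unlimited preprocessing of one fixed filter.
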